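\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,algorithm,times}
\usepackage[T1]{fontenc}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\cG}{{\mathcal G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textbf{Proof} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Limits of on-line direct data driven stabilization for linear systems with an unknown monotone input nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note determines how much uncertainty in the input channel of an unstable system can be overcome by on-line learning. The method of Tanaskovic, Fagiano, Novara and Morari \cite{source,journal}, which builds on \cite{novara}, learns a Lipschitz inverse of the plant. Its stability guarantee rests on a batch of data collected in advance, and only some of its tuning parameters are updated automatically. We ask whether any method can do without the batch and the tuning.

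We consider deterministic state feedback for a controllable single input discrete time linear system with all poles outside the unit circle. The input acts through an unknown static nonlinearity with slopes in $[1,\kappa]$. The \emph{margin} is the supremum of those $\kappa$ for which finite gain stabilization is possible. The results are as follows.
\begin{itemize}
\item For first order systems we find the margin in closed form (Theorem \ref{T:scalar}). For a pole $a>1$ it equals $(a^{3/2}+\sqrt{2a-1})^2/(a-1)^3$. It is infinite exactly for $-\varphi\le a<-1$, where $\varphi=(1+\sqrt5)/2$. At or above a finite margin every controller fails, even without disturbances.
\item For any order, the margin can be infinite only if the poles are zeros of a series $1+\sum_{k\ge1}c_kz^{-k}$ with $c_k\in\{0,1\}$, and it is infinite if the series can be taken finite. For systems without real poles, this identifies the closure of the set of systems with infinite margin (Theorem \ref{T:series}).
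\item For any order, all $\kappa$ can be tolerated together with a fixed positive level of unmodeled dynamics if and only if an on-off controller can robustly recover from its own first pulse (Theorem \ref{T:relay}).
\item Below the margin no tuning is needed for boundedness. One controller, which knows only the order, keeps all such systems bounded (Theorem \ref{T:universal}).
\end{itemize}

The closest earlier result is that of Xie and Guo \cite{xie}: the systems $x_{t+1}=f(x_t)+u_t+e_t$ with an unknown $L$-Lipschitz function $f$ can be stabilized if and only if $L<3/2+\sqrt2$. Later work treats higher order and vector systems \cite{zhang,liu1}, an unknown input gain \cite{liu2} and bounded memory \cite{yao}. In all of these the input enters linearly. We know of no earlier exact threshold for a nonparametric input nonlinearity. The Xie--Guo constant reappears in our formula as $|a|\to\infty$, and we borrow from \cite{xie} the use of the nearest record, of the center of the recorded range and of its largest gap.

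The obstruction found here is absent for linear uncertainty, since every compact set of stabilizable linear systems can be stabilized by one controller \cite{fu,shakouri}. Adaptive inverses for parametrized nonlinearities are developed in \cite{tao}, and in continuous time wide classes of input nonlinearities can be dominated by high gain \cite{berger}. Zeros of $0,1$ polynomials and series were studied by Odlyzko and Poonen \cite{odlyzko}, with no connection to control.

\section{Problem formulation}

We consider the system
\begin{equation}\label{Eq:sys}
x_{t+1}=Ax_t+bG(u_t)+e_t,\qquad t\ge0,
\end{equation}
with measured state $x_t\in\bR^n$, input $u_t\in\bR$ and disturbance $e_t\in\bR^n$. A controller is any sequence of maps $u_t=f_t(x_0,\dots,x_t)$. We make two assumptions.

\begin{assumption}\label{A:lin}
The pair $(A,b)$ is controllable, and all eigenvalues of $A$ have modulus greater than one.
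\end{assumption}
\begin{assumption}\label{A:lip}
The unknown function $G:\bR\to\bR$ is a bijection with $G(0)=0$. The functions $G$ and $G^{-1}$ have finite Lipschitz constants $\gamma_g$ and $\gamma_f$.
\end{assumption}

Such a system is Lipschitz in the input and has a Lipschitz stabilizing controller $u=G^{-1}(Fx)$, as required in \cite{source}. After the input is multiplied by a suitable constant, $G$ belongs to
\[
\cG_\kappa\doteq\Big\{G:\ G(0)=0,\ \ 1\le\frac{G(u)-G(u')}{u-u'}\le\kappa\ \ \forall u\ne u'\Big\}
\]
with $\kappa=\gamma_g\gamma_f$. Except in Section \ref{S:all}, the controller may use $A$ and $b$.

\begin{definition}\label{D:stab}
The class $\cG_\kappa$ is \emph{finite gain stabilizable} if there are a controller and a constant $\lambda$ such that
\begin{equation}\label{Eq:gain}
\max\{\|x_t\|,|u_t|\}\le\lambda\big(\|x_0\|+\max_{s<t}\|e_s\|\big)
\end{equation}
for all $t$, $x_0$, $e$ and $G\in\cG_\kappa$, the empty maximum being zero. It is \emph{unstabilizable} if, for every controller and every $x_0\neq0$, some $G\in\cG_\kappa$ makes the state unbounded with $e\equiv0$. The \emph{margin} $\kappa^*(A,b)$ is the supremum of the $\kappa$ for which $\cG_\kappa$ is finite gain stabilizable.
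\end{definition}

\begin{problem}
Find $\kappa^*(A,b)$, determine when it is infinite, and attain it without prior data or tuning.
\end{problem}

Our results do not depend on the choice of norm. We take one with $\|b\|=1$ and $\|Ax\|\ge\alpha\|x\|$ for some $\alpha>1$, and a linear functional $\ell$ of norm one with $\ell b=1$. Each step then provides a \emph{record} $(u_t,w_t)$, where
\[
w_t\doteq\ell(x_{t+1}-Ax_t)=G(u_t)+\ell e_t .
\]
We write $X_t\doteq\max_{s\le t}\|x_s\|$.

\section{On-line direct control design for first order systems}\label{S:design}

In this section $A=a$, $b=1$ and $\alpha=|a|>1$, so that $x_{t+1}=ax_t+w_t$. Define
\begin{equation}\label{Eq:kappa}
\kappa_a\doteq\begin{cases}
\dfrac{(\alpha^{3/2}+\sqrt{2\alpha-1})^2}{(\alpha-1)^3}, & a>1,\\[2mm]
\infty, & -\varphi\le a<-1,\\[1mm]
\dfrac{(\alpha+1)(\alpha^{3/2}+\sqrt{2\alpha+1})^2}{(\alpha^2-\alpha-1)^2}, & a<-\varphi .
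\end{cases}
\end{equation}

\subsection{State relative to the recorded data}

The controller keeps a table of records, initialized with $(0,0)$. Let $W$ and $\bar w$ be the length and the center of the interval spanned by the recorded values $w_j$. We set
\[
y\doteq2(\alpha-1)\Big(x-\frac{\bar w}{1-a}\Big),\qquad Y\doteq|y|,\qquad Z\doteq\alpha Y-(\alpha-1)W,
\]
and mark quantities at the next time step by a prime. If the interval is left unchanged, then
\begin{equation}\label{Eq:in}
y'=ay+2(\alpha-1)(w-\bar w).
\end{equation}
If $w$ lies at distance $\sigma$ from the interval on the side $\varsigma\in\{\pm1\}$, and the interval is extended to it, then $W'=W+\sigma$, $\bar w'=\bar w+\varsigma\sigma/2$ and
\begin{equation}\label{Eq:out}
y'=ay+\varsigma\big((\alpha-1)W+\beta\sigma\big),\qquad \beta\doteq(\alpha-1)\Big(2+\frac1{a-1}\Big)>0.
\end{equation}
In particular, $Y'=|Z-\beta\sigma|$ for $\varsigma=-\mathrm{sign}(ay)$. Thus a step beyond the data may be too short or too long, and the controller does not know which in advance. The two risks are balanced by means of the function
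\[
\Phi(z,\psi)\doteq\frac{(z+\psi)(\beta+\psi)}{(z-\psi)(\beta-\psi)},\qquad 0<\psi<\min\{z,\beta\}.
\]
It decreases in $z$, and it increases in $\psi$ from $1$ to $\infty$. We write $z(r)\doteq\alpha r-\alpha+1$, so that $Z/W=z(Y/W)$.

\begin{lemma}\label{L:min}
It holds that $\beta\le1$ if and only if $-\varphi\le a<-1$. If $\beta>1$, then $\min_{1<r<\beta}\Phi(z(r),r)=\kappa_a$.
\end{lemma}
\begin{proof}
For $a>1$ we have $\beta=2\alpha-1$, and for $a<-1$ we have $\beta-1=2(\alpha^2-\alpha-1)/(\alpha+1)$. This gives the first claim. Substituting $r=(1+\beta k)/(1+k)$ with $k>0$, and writing $p=(\alpha+1)\beta-\alpha+1$, we obtain
\[
\Phi(z(r),r)=\frac{(2+pk)(\beta+1+2\beta k)}{(\alpha-1)(\beta-1)^2k}\ge\frac{\big(2\sqrt\beta+\sqrt{p(\beta+1)}\big)^2}{(\alpha-1)(\beta-1)^2},
\]
with equality at $k^2=(\beta+1)/(\beta p)$. For $a>1$, $p(\beta+1)=4\alpha^3$. For $a<-1$, $p(\beta+1)=4\alpha^3\frac{\alpha-1}{\alpha+1}$ and $\beta=(2\alpha+1)\frac{\alpha-1}{\alpha+1}$. Inserting these values gives \eqref{Eq:kappa}.
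\end{proof}

\subsection{Selecting the input}

Fix $1<\kappa<\kappa_a$ and a disturbance bound $\epsilon>0$. Let $\theta\doteq(\kappa-1)/(\kappa+1)$ and $L\doteq(\alpha-1)\theta$. There are two cases.

\emph{Interpolation} $(Z\le0)$. The value $w^*=\bar w-ay/(2(\alpha-1))$, which gives $y'=0$ in \eqref{Eq:in}, lies in the recorded interval. We take the record with $w_j$ nearest to $w^*$ and set
\begin{equation}\label{Eq:interp}
u=u_j+\frac{2(w^*-w_j)}{\kappa+1}.
\end{equation}

\emph{Extrapolation} $(Z>0)$. Let $\psi(z)$ be the solution of $\Phi(z,\psi)=\kappa$. We take a record at the end of the interval on the side $\varsigma=-\mathrm{sign}(ay)$ and set, with $\psi=\psi(Z/W)$,
\begin{equation}\label{Eq:extrap}
u=u_j+\varsigma s,\qquad s=\frac{Z-\psi W}{\beta+\psi}.
\end{equation}
This choice gives
\begin{equation}\label{Eq:equal}
Z-\beta s=\psi(W+s),\qquad \beta\kappa s-Z=\psi(W+\kappa s).
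\end{equation}

The function $\psi(z)$ is continuous and increasing. Moreover, $\psi(z(r))<r$ for all $r\ge1$. For $r=1$ or $r\ge\beta$ this follows from $\psi<\min\{z,\beta\}$, and for $1<r<\beta$ it follows from Lemma \ref{L:min} and $\kappa<\kappa_a$. Since $\psi$ is bounded, there is therefore $\delta\in(0,\frac12)$ such that
\begin{equation}\label{Eq:delta}
\max\Big\{\psi(z(r)),\frac{\alpha-1}{\alpha+1}\Big\}\le\max\{r,1\}-2\delta\qquad\text{whenever }z(r)>0.
\end{equation}

\subsection{Summary of the proposed design algorithm}

Let $h$ be the largest gap between consecutive recorded values $w_j$, and define
\[
S\doteq\max\{Y,\ Lh+4\alpha\epsilon\},\qquad R\doteq S/W,\qquad \overline R\doteq\max\{R,1\}.
\]
Algorithm \ref{Al:scalar} learns until $R$ certifies that the table is sufficient.

\begin{algorithm}[ht]
\begin{itemize}
\item[1)] Apply $u_0=(1+10\alpha/\delta)(|x_0|+\epsilon)$ and add the record to the table.
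\item[2)] If $R\le1-\delta$, go to 4).
\item[3)] Apply \eqref{Eq:interp} if $Z\le0$ and \eqref{Eq:extrap} otherwise. Add the record to the table and go to 2).
\item[4)] Freeze the table. At all remaining times apply \eqref{Eq:interp} if $Z\le0$, and otherwise apply \eqref{Eq:extrap} with $s=0$.
\end{itemize}
\caption{On-line direct control of a first order system}\label{Al:scalar}
\end{algorithm}

\begin{lemma}\label{L:alg}
Let $1<\kappa<\kappa_a$. There is $\lambda_0=\lambda_0(a,\kappa)$ such that Algorithm \ref{Al:scalar} gives $\sup_t|x_t|\le\lambda_0(|x_0|+\epsilon)$ for all $x_0$, all $G\in\cG_\kappa$ and all disturbances with $|e_t|\le\epsilon$.
\end{lemma}
\begin{proof}
Below, constants depend only on $a$ and $\kappa$. After step 1),
\[
\tfrac{10\alpha}{\delta}(|x_0|+\epsilon)\le W_1=h_1\le\kappa u_0+\epsilon ,
\]
and by \eqref{Eq:out} the ratio $R_1$ is bounded by a constant. Since $W$ never decreases, $10\alpha\epsilon\le\delta W$ from then on. We first show that each execution of step 3) satisfies
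\begin{equation}\label{Eq:key}
S'\le\max\{S,\ (\overline R-\delta)W'\}.
\end{equation}
Let $w^\circ=w_j+G(u)-G(u_j)$, so that $|w-w^\circ|\le2\epsilon$. Denote by $Y^\circ$ and $W^\circ$ the values that $Y'$ and $W'$ would take if $w=w^\circ$. Replacing $w^\circ$ by $w$ moves the state by at most $2\epsilon$ and the center by at most $\epsilon$. Hence
\[
|Y'-Y^\circ|\le4\alpha\epsilon,\qquad |W'-W^\circ|\le2\epsilon .
\]
In addition, $h'\le\max\{h,W'-W\}$.

In the interpolation case, let $d=|w^*-w_j|\le h/2$. Then $|w^\circ-w^*|\le\theta d$. Both ends of the interval are recorded values, so they are at distance at least $d$ from $w^*$, and $w^\circ$ lies in the interval. By \eqref{Eq:in}, $Y^\circ\le Lh$, so $Y'\le S$. Also $W'-W\le2\epsilon$, so $Lh'+4\alpha\epsilon\le\max\{S,6\alpha\epsilon\}$. This gives \eqref{Eq:key}.

In the extrapolation case, $W^\circ=W+\sigma$ with $\sigma\in[s,\kappa s]$. The function $|Z-\beta\sigma|-\psi(W+\sigma)$ is convex in $\sigma$, and by \eqref{Eq:equal} it vanishes at $s$ and at $\kappa s$. Hence $Y^\circ\le\psi W^\circ$. We claim that the new gap satisfies
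\begin{equation}\label{Eq:gap}
\frac{L\sigma}{W^\circ}\le\frac{L\kappa s}{W+\kappa s}\le\nu\doteq\max\Big\{\psi,\frac{\alpha-1}{\alpha+1}\Big\}.
\end{equation}
If $W\ge\alpha\kappa s$, this follows from $L\le\alpha-1$. If $W<\alpha\kappa s$, then
\[
\beta\ge(\alpha-1)\Big(2-\frac1{\alpha+1}\Big)\ge(\alpha-1)\frac{2W+\kappa s}{W+\kappa s},
\]
and adding the two identities in \eqref{Eq:equal} gives
\[
\psi=\frac{\beta(\kappa-1)s}{2W+(\kappa+1)s}\ge\frac{\beta\theta\kappa s}{2W+\kappa s}\ge\frac{L\kappa s}{W+\kappa s}.
\]
This proves \eqref{Eq:gap}. Since $\nu\le2\alpha$, both $Y'$ and $L(W'-W)+4\alpha\epsilon$ are at most $\nu W'+10\alpha\epsilon$. By \eqref{Eq:delta}, $\nu\le\overline R-2\delta$, and \eqref{Eq:key} follows.

Inequality \eqref{Eq:key} shows that $\overline R$ does not increase. Therefore, for $1\le t\le t'$ and up to the time of freezing,
\[
S_{t'}\le\max\{S_t,(\overline R_t-\delta)W_{t'}\}.
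\]
If $W_{t'}\ge2W_t$, this yields $R_{t'}\le\overline R_t-\delta$. Hence $W$ can double at most $\lceil\overline R_1/\delta\rceil$ times before the table is frozen. In one step $W$ grows by at most a constant factor, because $s\le Z/\beta\le\alpha\overline R_1W/\beta$. It follows that $W$ and $Y\le\overline R_1W$ are bounded by a constant times $W_1$ until freezing, or forever if freezing never occurs.

After freezing, the inequality $Y\le(1-\delta)W$ is preserved by \eqref{Eq:in}. Indeed, if $Z\le0$, then $Y'\le Lh+4\alpha\epsilon\le(1-\delta)W$. If $Z>0$, then
\[
Y'\le Z+4(\alpha-1)\epsilon\le(1-\alpha\delta)W+4(\alpha-1)\epsilon\le(1-\delta)W .
\]
Finally, the recorded interval contains $0$, so $|x|\le(Y+W)/(2(\alpha-1))$.
\end{proof}

\section{Algorithm tuning}

Algorithm \ref{Al:scalar} uses $\epsilon$, $\kappa$, $a$ and the scale of the input. We now show, for systems of any order, that such information can be replaced by on-line updates. The arguments follow the switching principle of \cite{martensson,fu}.

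\subsection{On-line adaptation of the noise bound}

\begin{lemma}\label{L:noise}
Suppose that there is $\lambda_0$ such that, for each $\epsilon>0$, some controller gives $\sup_t\|x_t\|\le\lambda_0(\|x_0\|+\epsilon)$ for all $x_0$, all $G\in\cG_\kappa$ and all disturbances with $\|e_t\|\le\epsilon$. Then $\cG_\kappa$ is finite gain stabilizable.
\end{lemma}
\begin{proof}
Since $|u_t|\le\|x_{t+1}-Ax_t-e_t\|$, there is $\lambda_1$ such that these controllers give $\max\{\|x_t\|,|u_t|\}\le\lambda_1(\|x_0\|+\epsilon)$. By causality, the bound at time $t$ needs $\|e_s\|\le\epsilon$ only for $s<t$.

Apply $u=0$ while $x=0$. At the first time $\tau$ with $x_\tau\ne0$, start the controller for $\epsilon=\|x_\tau\|$. Whenever the state or the proposed input exceeds $2\lambda_1\epsilon$ in norm, discard the proposal and restart from the current state $x_t$ with $\epsilon'=\max\{2\epsilon,\|x_t\|\}$. A newly started controller always passes this test.

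Let $\bar e_t=\max_{s<t}\|e_s\|$. A restart at time $t$ implies $\epsilon<\bar e_t$ and $\|x_t\|\le2\lambda_1(\|A\|+\kappa)\epsilon+\bar e_t$. The first guess is $\|x_0\|$ or $\|e_{\tau-1}\|$. Hence the current guess never exceeds a constant times $\|x_0\|+\bar e_t$, which gives \eqref{Eq:gain}.
\end{proof}

\subsection{On-line adaptation of all the tuning parameters}\label{S:all}

Here we also allow an unknown term $\Delta(x_t)$ on the right hand side of \eqref{Eq:sys}. We call it sublinear if $\|\Delta(x)\|-\eta\|x\|$ is bounded above for every $\eta>0$.

\begin{theorem}\label{T:universal}
There is one controller, depending only on $n$, that keeps the state and the input bounded for every system satisfying Assumptions \ref{A:lin}--\ref{A:lip} and $\gamma_g\gamma_f<\kappa^*(A,b)$, every sublinear $\Delta$, every bounded disturbance and every $x_0$.
\end{theorem}
\begin{proof}
We use the Euclidean norm. For rational $\kappa$, consider the pairs $(A',b')$ for which $\cG_\kappa$ is finite gain stabilizable. To each pair attach a controller, its gain $\lambda$, and the open neighborhood defined by $\max\{\|A-A'\|,\|b-b'\|\}<1/(4\lambda(1+\kappa))$. By Lindel\"of's theorem, countably many of these neighborhoods cover all such pairs.

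A hypothesis consists of a rational $\kappa$, one of the selected pairs, a rational $\mu\ne0$ and an integer $k\ge1$. We try the hypotheses in a fixed order. When one is adopted at time $\tau$, we start its controller and apply $u_t=\mu\tilde u_t$, where $\tilde u_t$ is the controller output. We pass to the next hypothesis, without applying the input, as soon as
\[
m_t\doteq\max\{\|x_t\|,|\tilde u_t|\}>2\lambda(\|x_\tau\|+k).
\]
By \eqref{Eq:gain} this cannot happen at $t=\tau$.

Given the true system, choose a rational $\kappa\in(\gamma_g\gamma_f,\kappa^*(A,b))$, a rational $\mu$ with $G(\mu\,\cdot)\in\cG_\kappa$, and a selected pair $(A',b')$ whose neighborhood contains $(A,b)$. Regard the true system as system \eqref{Eq:sys} for this pair. If $k$ is large enough, its disturbance at time $s$ has norm at most $m_s/(2\lambda)+k$. Induction with \eqref{Eq:gain} then gives $m_t\le2\lambda(\|x_\tau\|+k)$ for all $t\ge\tau$. This hypothesis is never rejected, so the switching stops, and the test of the last hypothesis bounds the state and the input.
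\end{proof}

\section{Limits of on-line design}

To prove that every controller fails, we construct $G$ step by step, in response to the inputs, on the interval $I_t$ spanned by $0,u_0,\dots,u_{t-1}$. All slopes are kept in $[1,\kappa]$ and no value is ever revised. The result therefore extends to one function in $\cG_\kappa$, for which the controller produces exactly the constructed trajectory.

\subsection{First order systems}

\begin{theorem}\label{T:scalar}
Let $n=1$, $A=a$ with $|a|>1$, and $b=1$. The class $\cG_\kappa$ is finite gain stabilizable if $\kappa<\kappa_a$ and unstabilizable if $\kappa\ge\kappa_a$. In particular, $\kappa^*(a,1)=\kappa_a$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas \ref{L:alg} and \ref{L:noise}, after slightly increasing $\kappa$ if $\kappa=1$.

For the second claim let $e\equiv0$ and $x_0\neq0$. We use the notation of Section \ref{S:design} for the interval $G(I_t)$. By Lemma \ref{L:min} there is $r\in(1,\beta)$ with $\Phi(z(r),r)\le\kappa$. With $P=\beta+r$ and $Q=\kappa(\beta-r)$, this reads
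\begin{equation}\label{Eq:PQ}
Q(\alpha-1)(r-1)\ge P\big((\alpha+1)(r-1)+2\big).
\end{equation}
Hence $Q/P>(\alpha+1)/(\alpha-1)$, and $q\doteq\alpha(Q-P)/(Q+P)$ lies in $(1,\alpha)$. Let $E\doteq Y-rW$, which is positive at $t=0$. Then
\[
Z-rW=\alpha E+(\alpha-1)(r-1)W,\qquad Z+rW=\alpha E+\big((\alpha+1)(r-1)+2\big)W .
\]
We show that, if $E>0$, every input has a response with $E'\ge qE$.

If $u_t\in I_t$, then $G(u_t)$ is already defined, and \eqref{Eq:in} gives $E'\ge Z-rW\ge\alpha E$. Otherwise $u_t$ lies at distance $s>0$ from $I_t$ on a side $\varsigma$, and we extend $G$ linearly up to $u_t$. If $\varsigma ay>0$, we use slope $1$, and \eqref{Eq:out} gives $E'\ge Z-rW+(\beta-r)s\ge\alpha E$. If $\varsigma ay<0$, the slopes $1$ and $\kappa$ give, respectively,
\[
E'\ge Z-rW-Ps\qquad\text{and}\qquad E'\ge Qs-Z-rW .
\]
In the average of these two bounds with weights $Q/(Q+P)$ and $P/(Q+P)$ the step $s$ cancels. By \eqref{Eq:PQ} the average is at least $qE$, so one of the two slopes gives $E'\ge qE$.

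Thus $Y_t\ge E_t\ge q^tE_0$. If the state were bounded, then $w_t=x_{t+1}-ax_t$ and hence $Y_t$ would be bounded as well.
\end{proof}

For $a=2$, static linear feedback tolerates $\kappa<3$, and the optimal gain margin of linear time invariant controllers is $9$ \cite{khargonekar}. The limit for all controllers is $\kappa_2=11+4\sqrt6\approx20.8$. Expanding \eqref{Eq:kappa} gives
\[
\lim_{|a|\to\infty}|a|\,\frac{\kappa_a-1}{\kappa_a+1}=\frac32+\sqrt2 ,
\]
which is the constant of \cite{xie}. On the other hand, $\kappa_a$ is finite for every $a>1$. Hence that constant does not survive an input nonlinearity with unrestricted slope ratio: any Lipschitz constant above $1$ in the state is then too large.

The proof also applies when $G$ is known in advance on a bounded interval, provided that $E_0>0$, which holds for large $|x_0|$. At or above the margin, therefore, no finite batch of data gives global stability.

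\subsection{Systems of arbitrary order}

We show next that for large $\kappa$ any controller can be forced to act like an on-off controller. For $\zeta\ge0$ consider the following condition.
\begin{itemize}
\item[$(\mathrm C_\zeta)$] There is a bounded set $C\ni b$ such that each $z\in C$ has a digit $c(z)\in\{0,1\}$ with $Az+c(z)b+d\in C$ for all $\|d\|\le\zeta$.
\end{itemize}
Here $b$ is the state created from rest by one unit pulse.

\begin{lemma}\label{L:adv}
Let Assumption \ref{A:lin} hold and let $(\mathrm C_\zeta)$ fail. Then there is $\kappa<\infty$ with the following property. For every controller and every $x_0\ne0$, some $G\in\cG_\kappa$ and some disturbance with $\|e_t\|\le2\zeta X_t$ make the state unbounded.
\end{lemma}
\begin{proof}
Let $\mu=\min\{1,(\alpha-1)/2\}$ and $\Lambda=1+4/\mu$. Define $C_0=\{z:\|z\|\le\Lambda\}$, and let $C_{k+1}$ consist of those $z\in C_0$ that have a digit $c$ with $Az+cb+d\in C_k$ for all $\|d\|\le\zeta$. These sets decrease. Since there are only two digits, their intersection has the invariance property in $(\mathrm C_\zeta)$. Hence $b\notin C_T$ for some $T$. This means that in the game
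\begin{equation}\label{Eq:game}
z_0=b,\qquad z_k=Az_{k-1}+c_kb+d_k,\qquad c_k\in\{0,1\},\quad\|d_k\|\le\zeta,
\end{equation}
we can choose each $d_k$, after seeing $c_k$, so that $\|z_k\|>\Lambda$ for some $k\le T$. Fix $\vartheta>0$, $M$ and $\kappa$ with
\[
\vartheta\le\frac{\mu^2}2,\qquad (T+1)(T+2)\|A\|^{T+1}\vartheta\le\frac12,\qquad M=\frac{\Lambda+1}{\vartheta^2},\qquad\kappa=2^TM .
\]

Let $V_t$ be the larger value of $|G|$ at the two ends of $I_t$. The construction has two modes. Each carries a scale $\rho_t$, and we maintain
\begin{equation}\label{Eq:scale}
\max\{\|x_t\|,V_t\}\le(\Lambda+1)\rho_t .
\end{equation}
In both modes, an input outside $I_t$ at distance $s\le\vartheta\rho_t$ is answered by extending $G$ with slope $1$. An input at distance $s>\vartheta\rho_t$ is called a pulse.

\emph{Escape mode.} Here $\rho_t=\|x_t\|$, $e_t=0$ and $V_t\le\frac\mu2\|x_t\|$. We start in this mode. If there is no pulse, then $V_{t+1}\le\frac\mu2(1+\mu)\|x_t\|\le\mu\|x_t\|$. Hence $\|x_{t+1}\|\ge(1+\mu)\|x_t\|$, and the mode persists.

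\emph{Response to a pulse.} At a pulse at time $\tau$ we set $e_\tau=0$. We define $G(u_\tau)$ as the value at the nearest end of $I_\tau$ plus $\sigma=\pm Ms$, with the sign of $u_\tau$. The function is left undefined on the open interval $J$ between that end and $u_\tau$. By \eqref{Eq:scale},
\[
\max\{\|x_\tau\|,V_\tau,s\}\le\vartheta|\sigma|,\qquad|\sigma|\ge2\rho_\tau ,
\]
and so $\|x_{\tau+1}/\sigma-b\|\le(\|A\|+1)\vartheta$. We then enter the on-off mode with $\rho_t=|\sigma|$.

\emph{On-off mode.} An input in $J$ is answered by extending $G$ with slope $1$ from the nearer end of $J$, which shortens $J$. This does not decrease the mean slope across $J$ and at most doubles it. For $T$ steps the mean slope thus stays in $[M,\kappa]$. During these steps the pieces of slope $1$ have total length at most $s+T\vartheta|\sigma|$. Therefore, until the next pulse,
\[
|G(u_{\tau+k})/\sigma-c_k|\le(T+2)\vartheta ,
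\]
where $c_k=0$ if $u_{\tau+k}$ is on the same side of $J$ as the origin and $c_k=1$ otherwise. We set $e_{\tau+k}=\sigma d_k$, with $d_k$ the winning reply in \eqref{Eq:game}. By the choice of $\vartheta$,
\[
\|x_{\tau+k+1}/\sigma-z_k\|\le\tfrac12\qquad(0\le k\le T)
\]
for as long as the mode lasts. In particular $\|x_{\tau+1}\|\ge|\sigma|/2$, so the disturbance is admissible. Also $V_t\le2|\sigma|$, so \eqref{Eq:scale} holds while $\|z_k\|\le\Lambda$. The mode ends at a new pulse or as soon as $\|z_k\|>\Lambda$, and we then define $G$ linearly on what remains of $J$. In the second case $\|x_t\|\ge4|\sigma|/\mu$. Hence $V_t\le\frac\mu2\|x_t\|$, and we return to the escape mode.

The scale never decreases, and it at least doubles at each pulse. If there are infinitely many pulses, the bound $\|x_{\tau+1}\|\ge|\sigma|/2$ makes the state unbounded. Otherwise the construction ends in the escape mode, where the state grows geometrically.
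\end{proof}

We call $P(z)=1+\sum_{k\ge1}c_kz^{-k}$ with $c_k\in\{0,1\}$ a \emph{binary series}. It \emph{vanishes at the poles} if each eigenvalue of $A$ is a zero of $P$ with at least its algebraic multiplicity.

\begin{theorem}\label{T:series}
Let Assumption \ref{A:lin} hold.
\begin{itemize}
\item[a)] If no binary series vanishes at the poles, then $\cG_\kappa$ is unstabilizable for all large $\kappa$.
\item[b)] If a binary series with finitely many nonzero terms vanishes at the poles, then $\kappa^*(A,b)=\infty$.
\item[c)] Suppose that $A$ has no real eigenvalue. Then $(A,b)$ is a limit of pairs with infinite margin if and only if some binary series vanishes at its poles.
\end{itemize}
\end{theorem}
\begin{proof}
Since $b$ is a cyclic vector of $A$, a series $P$ vanishes at the poles if and only if $P(A)b=0$.

a) If $(\mathrm C_0)$ holds, then \eqref{Eq:game} has a bounded solution with $d_k=0$. Thus $A^{-k}z_k=b+\sum_{j=1}^kc_jA^{-j}b$ tends to zero, which means $P(A)b=0$. Hence $(\mathrm C_0)$ fails, and Lemma \ref{L:adv} applies with $\zeta=0$.

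b) Let $P$ have coefficients $c_0=1,c_1,\dots,c_m$. The input word $(c_0u,\dots,c_mu)$ contributes $G(u)A^mP(A)b=0$ to the state at its end. It therefore measures $G(u)$ without any lasting effect. Fix $\kappa$ and a disturbance bound $\epsilon$. Choose $F$ with $A+bF$ nilpotent, let $H=\sum_{k\ge0}\|(A+bF)^k\|$, and take an integer $N\ge2\kappa H\|F\|$.

Apply the word for each grid point $u=jU/N$, $j=-N,\dots,N$. This gives each value $G(jU/N)$ within $\epsilon$. The final state has norm at most $D(\|x_0\|+\epsilon)$, where $D$ does not depend on $U$. We can therefore choose
\[
U=2H\|F\|(D+3)(\|x_0\|+\epsilon).
\]
From then on, apply the grid point whose recorded value is nearest to $Fx_t$. The true values span an interval containing $[-U,U]$, with gaps of at most $\kappa U/N$. So, while $|Fx_t|\le U$, we have $x_{t+1}=(A+bF)x_t+d_t$ with $\|d_t\|\le\kappa U/N+3\epsilon$. By induction,
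\[
\|x_t\|\le H\big(D(\|x_0\|+\epsilon)+3\epsilon+\kappa U/N\big)\le U/\|F\| .
\]
The finitely many earlier states are also bounded by a constant times $\|x_0\|+\epsilon$, and Lemma \ref{L:noise} applies.

c) Let pairs $(A_j,b_j)$ with infinite margin converge to $(A,b)$. By a), there are binary series with $P_j(A_j)b_j=0$. Along a subsequence each coefficient is eventually constant. Since $\|A_j^{-k}\|$ decays geometrically, uniformly for large $j$, the limiting series satisfies $P(A)b=0$.

Conversely, let $P$ vanish at the poles. By Hurwitz's theorem, its truncations have zeros that converge, with multiplicity, to the poles in the upper half plane. Pole placement gives $F_j\to0$ such that $A+bF_j$ has these zeros and their conjugates as eigenvalues. By b), the pairs $(A+bF_j,b)$ have infinite margin for large $j$.
\end{proof}

A binary series has no positive zero. Its zeros also have modulus at most $\varphi$, by Hurwitz's theorem and the fact that all zeros of $0,1$ polynomials have modulus below $\varphi$ \cite{odlyzko}. Hence \emph{every system satisfying Assumption \ref{A:lin} that has a positive pole, or a pole of modulus greater than $\varphi$, has a finite margin}. For second order systems with nonreal poles, part c) says that the poles with infinite margin are dense in the corresponding part of the Odlyzko--Poonen set, the closure of the set of zeros of $0,1$ polynomials, and lie nowhere else.

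\subsection{Systems with unmodeled dynamics}

The gap between parts a) and b) of Theorem \ref{T:series} disappears if we ask for robustness that is uniform in $\kappa$. Consider disturbances satisfying
\begin{equation}\label{Eq:unmod}
\|e_t\|\le\epsilon+\eta X_t .
\end{equation}
When $(\mathrm C_\zeta)$ holds we can use Algorithm \ref{Al:relay}, which needs no bound on $\epsilon$, $\gamma_g$ or $\gamma_f$, and no knowledge of the control direction.

\begin{algorithm}[ht]
\begin{itemize}
\item[1)] Set $j=1$.
\item[2)] Denote the current time by $\tau$ and apply $p=j(1+X_\tau)$. Set $\sigma=w_\tau$ and $z_{\tau+1}=b$.
\item[3)] For $t>\tau$, while $\sigma\ne0$ and $z_t\in C$, apply $u_t=c(z_t)p$ and set $z_{t+1}=x_{t+1}/\sigma$.
\item[4)] Set $j=j+1$ and go to 2).
\end{itemize}
\caption{On-off control with automatic update of the amplitude}\label{Al:relay}
\end{algorithm}

\begin{theorem}\label{T:relay}
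Under Assumption \ref{A:lin} the following statements are equivalent.
\begin{itemize}
\item[i)] There is $\eta>0$ such that, for each $\kappa$, some controller keeps the state bounded for all $G\in\cG_\kappa$, all $x_0$ and all disturbances satisfying \eqref{Eq:unmod} with $\epsilon=0$.
\item[ii)] Condition $(\mathrm C_\zeta)$ holds for some $\zeta>0$.
\item[iii)] There are $\eta>0$ and one controller that keeps the state bounded for all $G$ satisfying Assumption \ref{A:lip}, all $x_0$, all $\epsilon$ and all disturbances satisfying \eqref{Eq:unmod}.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly iii) implies i). Lemma \ref{L:adv} with $\zeta=\eta/2$ shows that i) implies ii). Assume ii), use Algorithm \ref{Al:relay}, and let
\[
\xi=\min\Big\{\frac12,\frac{\zeta}{2(\|A\|+2)^2}\Big\},\qquad\Gamma=2\sup_{z\in C}\|z\|+\|A\|+2,\qquad\eta=\frac{\xi}{2\Gamma}.
\]
If step 3) never ends, the state is bounded because $C$ is. It suffices to show that step 3) does not end once $j\ge2\gamma_f(1+\epsilon)/\xi$.

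For such $j$, the value $g=G(p)$ satisfies $X_\tau+\epsilon\le\xi|g|/2$. Hence $\|e_\tau\|$ and $|\sigma-g|$ are at most $\xi|g|$, and $|g|/2\le|\sigma|\le2|g|$. Write $x_t=\sigma z_t+r_t$. Then $\|r_{\tau+1}\|\le(\|A\|+2)\xi|g|$, and $r_t=0$ for $t>\tau+1$. Suppose that $z_{\tau+1},\dots,z_t\in C$. Then $X_t\le\Gamma|g|$, so $\|e_t\|\le\xi|g|$. It follows that $z_{t+1}=Az_t+c(z_t)b+d$ with
\[
\|d\|\le\frac{\|A\|\|r_t\|+|g-\sigma|+\|e_t\|}{|\sigma|}\le2\xi(\|A\|+2)^2\le\zeta .
\]
Thus $z_{t+1}\in C$, and the claim follows by induction.
\end{proof}

Condition ii) holds on a nonempty open set of unstable systems of every order. To see this, let $(A_0,b)$ be controllable, with simple eigenvalues on the unit circle, none equal to $1$. Then $\|A_0^k\|\le\Gamma_0$ for all integers $k$. The convex set $\{\sum_{k<N}c_kA_0^kb:c_k\in[0,1]\}$ has support function $v\mapsto\frac12\sum_{k<N}(v^TA_0^kb+|v^TA_0^kb|)$. The sum of the first terms is bounded. By controllability, the sum of the second terms grows linearly in $N$, uniformly over unit vectors $v$. So, for large $N$, every $z$ with $\|z\|\le n\Gamma_0+1$ can be steered to $0$ in $N$ steps by inputs in $[0,1]$. A vertex of the polytope of such input words has at most $n$ fractional entries, and rounding them leaves a final state of norm at most $n\Gamma_0$. For $A$ near $A_0$ and small $\zeta$, the rounded words still return the state to the ball of radius $n\Gamma_0+1$. The states visited in this way form a set $C$.

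Note that we obtain a closed form for finite margins only when $n=1$. For $n>1$ and $\eta=0$, we do not decide whether every system whose poles are zeros of an infinite binary series has infinite margin. The positive results concern boundedness and finite gain, and they make no claim about convergence or tracking accuracy.

\end{document}
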